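\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\keywords{Degenerate parabolic equations; bilinear control; minimal time; sign changes; total positivity.}

\begin{document}
\title[Minimal time for localized bilinear control]{Minimal time for the localized bilinear control of a degenerate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to steer a one-dimensional strongly degenerate parabolic equation exactly to a free trajectory, by a bilinear control of arbitrary size supported in a fixed interior interval. The diffusion coefficient $a$ is such that $\int_0^x ds/a(s)$ is integrable. We show that this time is governed by the number $n$ of sign changes of the initial state in the control interval. The data are continuous, the target is fixed and is not identically zero in the interval, and outside the interval the initial state is fixed, changes sign finitely many times, and differs from the target at both endpoints. The minimal time then vanishes if and only if $n=\infty$. If moreover the eigenvalues satisfy $\lambda_{2k}\le C\lambda_k$, it is comparable to $\sum_{k\ge n}1/\lambda_k$ for large $n$. This sum equals $1/n$ for the Budyko--Sellers coefficient. The lower bound comes from a comparison principle for determinants of solutions which is uniform over all controls.
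\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the time needed to control the degenerate parabolic equation
\begin{equation}\label{model}
\left\{\begin{array}{rlll}
y_t-(a(x)y_x)_x&=&v(t,x)\chi_\omega y&\mbox{in }(0,T)\times\Omega,\\
a(x)y_x|_{x=\pm1}&=&0&\mbox{in }(0,T),\\
y(0,\cdot)&=&y^0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega=(-1,1)$, and $\omega=(b_1,b_2)$ with $-1<b_1<b_2<1$. The control $v$ is any element of $L^\infty(\omega_T)$, where $\omega_T=(0,T)\times\omega$, and $y_v$ denotes the corresponding state. We work throughout under the following hypothesis.

\begin{assumption}\label{ass}
$a\in\mathcal C^1(\overline\Omega)$, $a>0$ in $\Omega$, $a(\pm1)=0$, and $x\mapsto\int_0^x ds/a(s)$ belongs to $L^1(\Omega)$.
\end{assumption}

The main example is the coefficient $a(x)=1-x^2$ of the Budyko--Sellers climate model, for which $x=\pm1$ are the poles. Under Assumption \ref{ass}, Kenne, Djomegne and Zongo \cite{KDZ} considered the problem
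\begin{equation}\label{opt}
\min_{m\le v\le M}\ \frac12\|y_v(T)-y^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)},
\end{equation}
for which they obtained existence as well as first- and second-order optimality conditions. These conditions identify local minimizers. They leave open whether the target can be reached, or even approached, when $\alpha$ is small and the bounds $m,M$ are wide. This is the question studied here.

For a control acting on the whole domain, approximate controllability to nonnegative states is treated in \cite{Kh,CF}. Cannarsa, Floridia and Khapalov \cite{CFK}, and Floridia, Nitsch and Trombetti \cite{FNT} in the degenerate case, proved approximate controllability at some time between states having the same pattern of signs. Exact controllability to eigensolutions by finitely many scalar controls is studied in \cite{ACU,DPU}. For localized multiplicative controls we refer to \cite{FK}, on nonnegative approximate controllability, and to \cite{GLY}, on controllability to trajectories of degenerate equations. An additive localized control needs no minimal time for the usual degenerate coefficients \cite{CMV,BLR}. On the other hand, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} discovered that a positivity constraint forces a waiting time for the heat equation; see also \cite{PZ}. Such a constraint is implicit in \eqref{model} when $y^0\ge0$. It disappears when $y^0$ changes sign, and we know of no earlier estimate of the minimal time in that case.

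In this work we show that a waiting time persists, and we compute its order. Let $0=\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $-(a\,\cdot_x)_x$, and set
\begin{equation}\label{tau}
\tau_n=\sum_{k\ge n}\frac1{\lambda_k},\qquad
\theta_n=\tau_n+\frac1{\lambda_n}\sum_{k=1}^n\log\frac{e\lambda_n}{\lambda_k}.
\end{equation}
Both sequences tend to zero. Consider continuous data. Fix a free trajectory whose initial value is not identically zero in $\omega$. Fix also $y^0$ outside $\omega$, with finitely many sign changes and different from the target at $\pm1$. Theorem \ref{main} states that, for large $n$, the minimal time $T^*$ for reaching the trajectory exactly satisfies
\[
\begin{array}{ll}
T^*\le22\,\theta_{n-1}&\mbox{if $y^0$ has at least $n$ sign changes in }\omega,\\[2pt]
T^*\ge c_0\,\tau_{7n}&\mbox{if $y^0$ has at most $n$ sign changes in }\Omega.
\end{array}
\]
In particular, $T^*=0$ exactly when $y^0$ changes sign infinitely many times in $\omega$. If $\lambda_{2k}\le C\lambda_k$, the two bounds have the same order and
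\[
T^*\asymp\sum_{k\ge n}\frac1{\lambda_k},
\]
where $n$ is the number of sign changes in $\omega$. This gives $T^*\asymp1/n$ for the Budyko--Sellers coefficient, and slower rates for coefficients close to the limit of Assumption \ref{ass}. Below the threshold the optimal value of \eqref{opt} stays away from zero, uniformly in $\alpha$, $m$ and $M$. We do not claim that the numerical constants are sharp.

The main difficulty is the lower bound. Since $v$ is arbitrarily large, no estimate involving $\|v\|_\infty$ can be used. Nor does $n$ bound the number of sign changes of $t\mapsto y_v(t,b_2)$, because a zero may cross $b_2$ many times. We use instead determinants of $n+1$ solutions, which represent non-intersecting paths in the sense of Karlin and McGregor \cite{KM}. We prove that no control pushes these paths towards a pole more than an absorbing wall at $b_2$ does. Monotonicity of this kind is familiar in probability, see for instance \cite{CH}, and we derive it from the four functions theorem \cite{AD,KR}. Determinants of solutions were recently used by Zhu \cite{Zhu} to prove observability, with constants that grow exponentially with the size of the potential. For the upper bound, each sign change is spent on cancelling one eigenmode. The remaining modes are removed by the moment method \cite{FR} at a cost made small by dissipation, in the spirit of \cite{LR}.

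Section \ref{prelim} collects maximum principle and spectral results. The minimal time problem and the main theorem are formulated in Section \ref{formul}. The lower bound is proved in Section \ref{nec} and the upper bound in Section \ref{suf}. Section \ref{cons} contains the consequences and some examples.

\section{Preliminary results}\label{prelim}

Let $H^1_a(\Omega)$ be the space of locally absolutely continuous $u\in L^2(\Omega)$ with $\sqrt a\,u_x\in L^2(\Omega)$. Let $A$ be the self-adjoint operator associated with the form $\int au_x^2$ on this space, and let $S(t)=e^{-tA}$. For $p\in\Omega$, we denote by $A_p$ the corresponding operator on $(p,1)$ with the Dirichlet condition at $p$, and we set $S_p(t)=e^{-tA_p}$. Every statement on $(p,1)$ has a mirror image on $(-1,p)$.

\subsection{Maximum principle results}
Problem \eqref{model} is well posed in $L^2(\Omega)$, and it preserves positivity and boundedness \cite{KDZ}. The semigroups $S$ and $S_p$ are positive and contractive in every $L^q$. The equation is uniformly parabolic with a $\mathcal C^1$ coefficient on compact subsets of $\Omega$, so the usual interior estimates and the strong maximum principle apply there. We set
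\[
\varpi(x)=1+\Big|\int_0^x\frac{ds}{a(s)}\Big|,\qquad\|f\|_*=\int_\Omega|f|\,\varpi\,dx .
\]
Since $\varpi\in L^1(\Omega)$, a sequence which is bounded in $L^\infty$ and converges in $L^2$ also converges for $\|\cdot\|_*$.

\begin{lemma}\label{feller}
The semigroup $S$ is strongly continuous on $\mathcal C(\overline\Omega)$, and each $S(t)$ is bounded for $\|\cdot\|_*$. If $p<q<1$ and $f\in L^\infty(p,1)$ is continuous on $[q,1]$, then $(t,x)\mapsto S_p(t)f(x)$ is continuous on $[0,\infty)\times(q,1]$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $(1-|x|)/a\in L^1(\Omega)$. If $f$ is bounded, $s>0$ and $u=(s+A)^{-1}f$, then $|au_x|\le C(1-|x|)$, so that $u\in\mathcal C(\overline\Omega)$. Smooth functions which are constant near $\pm1$ are dense in $\mathcal C(\overline\Omega)$, and the Hille--Yosida theorem gives the first claim. The same argument applies to $S_p$ on continuous functions vanishing at $p$. For the last claim we may therefore assume that $f=0$ on $[q,1]$. If $q<q'<1$, interior estimates at $x=q'$ and the maximum principle on $(q',1)$ give
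\begin{equation}\label{local}
\sup_{0\le t\le T}\|S_p(t)f\|_{L^\infty(q',1)}\le C\|f\|_{L^2},
\end{equation}
and we conclude by approximating $f$ in $L^2$ by elements of $\mathcal C_c(p,q)$.

Finally, $\varpi_N=\min(\varpi,N)\in H^1_a(\Omega)$ satisfies $A\varpi_N\ge-2\delta_0$. Hence $S(t)\varpi_N\le\varpi_N+2e^t(1+A)^{-1}\delta_0\le C(t)\varpi$. The bound for $\|\cdot\|_*$ follows by duality.
\end{proof}

For functions $f_1,\dots,f_k$ and a tuple $X=(X_1,\dots,X_k)$ we write $[f_1,\dots,f_k](X)=\det(f_i(X_j))$. We say that $f_1,\dots,f_k$ are \emph{ordered} if they are bounded, nonnegative and nonzero, and vanish outside disjoint intervals numbered from left to right. The next result goes back to \cite{KM}.

\begin{lemma}\label{pos}
Let $U$ be the solution operator at a time $T>0$ of \eqref{model}, or of the free equation on a subinterval of $\Omega$ with Dirichlet conditions at its interior endpoints. If $f_1,\dots,f_k$ are ordered, then $[Uf_1,\dots,Uf_k](X)>0$ at all interior points $X_1<\dots<X_k$.
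\end{lemma}

\begin{proof}
The determinant $D(t,X)$ of the $k$ solutions satisfies
\[
D_t-\sum_j\big(a(X_j)D_{X_j}\big)_{X_j}=\sum_j(v\chi_\omega)(t,X_j)\,D
\]
in the connected set $\{X_1<\dots<X_k\}$. It vanishes on the faces $X_j=X_{j+1}$, and $D(0,X)=\prod f_j(X_j)$. Testing with the negative part of $D$ gives $D\ge0$. Since $D(0,\cdot)\not\equiv0$, the strong maximum principle gives $D>0$.
\end{proof}

\subsection{Spectral results}
Fix $p\in\Omega$ and let $\sigma(x)=\int_p^xds/a(s)$. The kernel of $A_p^{-1}$ is $\sigma(\min(x,x'))$, so the eigenvalues $\mu_1<\mu_2<\cdots$ of $A_p$ satisfy $\sum1/\mu_l=\|\sigma\|_{L^1(p,1)}<\infty$. By interlacing, $\tau_1<\infty$. Each term of the second sum in \eqref{tau}, divided by $\lambda_n$, is at most $1/\lambda_k$ and tends to zero, so $\theta_n\to0$. Comparison with a compact subinterval gives $\mu_l\le Cl^2$ and $\lambda_l\le Cl^2$. We set
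\[
\Pi_j(s)=\prod_{l\le j}\Big(1+\frac s{\mu_l}\Big),\qquad\Pi_0=1,\qquad\Pi=\Pi_\infty .
\]
Let $\varphi(\cdot,s)$ and $\psi(\cdot,s)$ be the solutions of $(au_x)_x=su$ in $\Omega$ determined by
\[
\varphi(p,s)=0,\quad(a\varphi_x)(p,s)=1,\qquad\psi(1,s)=1,\quad(a\psi_x)(1,s)=0.
\]
The eigenfunctions of $A_p$ are $e_l=\varphi(\cdot,-\mu_l)$. The function $\psi$ is given by its Volterra series, in which the coefficient of $s^j$ at $x=p$ is
\[
\int_{p<x_1<\dots<x_j<1}\sigma(x_1)\prod_{i=2}^j\big(\sigma(x_i)-\sigma(x_{i-1})\big)\,dx_1\cdots dx_j .
\]
The integrand equals $\det\big(\sigma(\min(x_i,x_{i'}))\big)$. Thus $\psi(p,s)=\det(1+sA_p^{-1})=\Pi(s)$, a classical identity (see \cite{Kent}). For $s>0$, the kernel of $(s+A_p)^{-1}$ is consequently
\begin{equation}\label{green}
\varphi(x,s)\psi(x',s)/\Pi(s),\qquad x\le x' .
\end{equation}
The positivity in the next lemma is the continuous form of a result on Jacobi matrices and birth and death chains \cite{MW,DM}.

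\begin{lemma}\label{newton}
There are functions $r_j\in\operatorname{span}(e_1,\dots,e_{j+1})$, $j\ge0$, such that on $(p,1)$
\begin{equation}\label{exp}
\varphi(x,s)=\sum_{j\ge0}r_j(x)\Pi_j(s),\qquad r_j\ge0,\qquad\sum_{j\ge0}r_j=\sigma .
\end{equation}
With the convention $\mu_0r_{-1}=0$, they satisfy
\begin{equation}\label{rec}
(ar_j')'=\mu_jr_{j-1}-\mu_{j+1}r_j,\qquad r_j(p)=0,\qquad(ar_j')(p)=\delta_{j0}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in(p,1)$. The entire function $\varphi(x,\cdot)$ has order $1/2$, so $\varphi(x,s)=\sigma(x)\prod_l(1+s/\nu_l)$. Here the $\nu_l$ are the Dirichlet eigenvalues on $(p,x)$, and $\nu_l\ge\mu_l$ by the min-max principle. We have
\begin{equation}\label{shift}
s\Pi_j=\mu_{j+1}(\Pi_{j+1}-\Pi_j).
\end{equation}
Hence $(1+s/\nu_l)\Pi_j$ is a convex combination of $\Pi_j$ and $\Pi_{j+1}$ whenever $j<l$. By induction, $\prod_{l\le N}(1+s/\nu_l)$ is a convex combination of $\Pi_0,\dots,\Pi_N$. By compactness of the probability measures on $\mathbb N\cup\{\infty\}$ we obtain \eqref{exp}, possibly with an extra term $r_\infty(x)\Pi(s)$, where $r_\infty\ge0$.

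For $s>0$ we have $\psi\ge1$, and the integral of \eqref{green} over $x'\in(x,1)$ is at most $1/s$. Therefore $r_\infty(x)\le\varphi(x,s)/\Pi(s)\le1/(s(1-x))$, and $r_\infty=0$. At the points $s=-\mu_l$, \eqref{exp} is an invertible triangular system for the $r_j$. This gives the claim on the span, and then \eqref{rec} follows from \eqref{shift}.
\end{proof}

For $w\in L^\infty(p,1)$ we define the moments $\xi_j(w)=\int_p^1wr_j\,dx$. By \eqref{exp},
\begin{equation}\label{mom}
\sum_{j\ge0}|\xi_j(w)|\le\int_p^1|w|\sigma\,dx .
\end{equation}
Let $I_i=(p+i\eps,p+(i+1)\eps)$, and let $H_{k,\eps}$ be the span of $\chi_{I_1},\dots,\chi_{I_k}$.

\begin{lemma}\label{steps}
Let $k\ge1$. For small $\eps$, the map $h\mapsto(\xi_j(h))_{j<k}$ is a bijection from $H_{k,\eps}$ onto $\R^k$, and
\[
\sum_{j\ge k}(1+\mu_{j+1})|\xi_j(h)|\le C_k\,\eps^2\sum_{j<k}|\xi_j(h)|,\qquad h\in H_{k,\eps}.
\]
\end{lemma}

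\begin{proof}
By \eqref{rec} and induction, $r_j(x)\sim\gamma_j(x-p)^{2j+1}$ as $x\to p$, with $\gamma_j>0$. Thus
\[
\xi_j(\chi_{I_i})=\eps^{2j+2}\Big(\gamma_j\int_i^{i+1}x^{2j+1}dx+o(1)\Big).
\]
The limiting $k\times k$ matrix is invertible, because a nonzero odd polynomial of degree less than $2k$ has fewer than $k$ positive zeros. Hence the map is bijective and $\|h\|_\infty\le C_k\eps^{-2k}\sum_{j<k}|\xi_j(h)|$.

Moreover $(ar_j')'\le\mu_jr_{j-1}$. On a fixed right neighbourhood of $p$, where $a\ge a_0>0$, this gives
\[
r_j(x)\le\frac{\mu_1\cdots\mu_j\,(x-p)^{2j+1}}{a_0^{j+1}(2j+1)!}\le C^{j+1}(x-p)^{2j+1}.
\]
So $|\xi_j(h)|\le(C_k\eps)^{2j+2}\|h\|_\infty$ for all $j$, and it remains to sum over $j\ge k$.
\end{proof}

\section{Formulation of the minimal time problem}\label{formul}

\begin{definition}
The number $Z(f,J)$ of sign changes of $f$ in an interval $J$ is the least $n$ such that $J$ can be split into $n+1$ intervals, on each of which $f\ge0$ a.e.\ or $f\le0$ a.e. We put $Z(f,J)=\infty$ if there is no such $n$.
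\end{definition}

\begin{definition}
Let $y^0,\bar y^0\in\mathcal C(\overline\Omega)$ and $\bar y(t)=S(t)\bar y^0$. The minimal time is
\[
T^*=\inf\{T>0:\ y_v(T)=\bar y(T)\mbox{ for some }v\in L^\infty(\omega_T)\}\in[0,\infty].
\]
\end{definition}

Extending controls by zero shows that the trajectory can be reached at every time $T>T^*$. The main result is the following.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $y^0,\bar y^0\in\mathcal C(\overline\Omega)$. There are $n_0$ and $c_0>0$, depending only on $a$, $\omega$, $\bar y^0$ and the restriction of $y^0$ to $\overline\Omega\setminus\omega$, such that the following holds for $n\ge n_0$.
\begin{enumerate}[(1)]
\item If $Z(y^0,\Omega)\le n$, $y^0(1)\ne\bar y^0(1)$ and $y^0(-1)\ne\bar y^0(-1)$, then
\[
\inf_{v\in L^\infty(\omega_T)}\|y_v(T)-\bar y(T)\|_{L^2(\Omega)}>0\qquad\mbox{for }0<T<c_0\tau_{7n}.
\]
In particular $T^*\ge c_0\tau_{7n}$.
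\item If $Z(y^0,\omega)\ge n$ and $\bar y^0\not\equiv0$ in $\omega$, then $T^*\le22\,\theta_{n-1}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the size of $y^0$ in $\omega$, nor on the position of its zeros there.

\section{Necessary conditions on the control time}\label{nec}

In this section $p=b_2$, so that the control vanishes on $(p,1)$. Our aim is the following estimate. It says that a control which leaves a final state of moderate size has almost no effect near the pole.

\begin{theorem}\label{wait}
There are $C$ and $n_1$, depending only on $a$ and $p$, with the following property. Let $n\ge n_1$ and $0<T\le\frac15\sum_{l>2n+4}1/\mu_l$. Then there is $x_*\in(p,1)$ such that
\[
\sup_{x_*<x<1}|y_v(T,x)-S_p(T)y^0(x)|\le Cn^32^{-n}\Big(\|y^0\|_{L^\infty(p,1)}+\max_{[p,x_*]}|y_v(T)|\Big)
\]
for every $v\in L^\infty(\omega_T)$ and every $y^0\in L^\infty(\Omega)$ with $Z(y^0,(-1,p))\le n$ and $Z(y^0,(p,1))=0$.
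\end{theorem}

Two results are needed for the proof. The first one concerns free solutions issued from a thin layer next to an absorbing wall.

\begin{lemma}\label{range}
Let $k\ge1$, $0<T\le\frac15\sum_{l>2k}1/\mu_l$ and $\eta_k=3\|\sigma\|_{L^1}\mu_k2^{-k}$. For every small $\eps$ there is $x_*<1$ such that
\[
|\zeta(x)|\le\eta_k\|\zeta\|_{L^\infty(p,1)}\qquad\mbox{for all }x\in[x_*,1]\mbox{ and }\zeta\in S_p(T)H_{k,\eps}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=S_p(T)h$. By \eqref{rec}, the moments of $S_p(t)h$ satisfy $\dot\xi_j=\mu_j\xi_{j-1}-\mu_{j+1}\xi_j$. The first $k$ equations form a closed system, whose matrix has $\ell^1$ norm at most $2\mu_k$. Solving it backwards and using \eqref{mom}, we get
\begin{equation}\label{back}
\sum_{j<k}|\xi_j(h)|\le e^{2\mu_kT}\|\sigma\|_{L^1}\|\zeta\|_\infty .
\end{equation}
By Lemma \ref{feller}, \eqref{green} and \eqref{exp}, the Laplace transform of $t\mapsto S_p(t)h(1)$ is $\sum_j\xi_j(h)\Pi_j/\Pi$. Hence
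\[
\zeta(1)=\sum_{j\ge0}\xi_j(h)K_j(T),
\]
where $K_j$ is the convolution of the probability densities $\mu_le^{-\mu_lt}$, $l>j$. We have $K_j\le\mu_{j+1}$, so the series converges uniformly in $T$ by Lemma \ref{steps}.

Let $s=\mu_{2k}$ and $j<k$. In the convolution $e^{-st}K_j(t)$ we estimate the first factor in $L^\infty$ and the others in $L^1$. Since $1+u\ge2^u$ on $[0,1]$, this gives
\[
e^{-sT}K_j(T)\le\mu_k\prod_{l>k}\Big(1+\frac s{\mu_l}\Big)^{-1}\le\mu_k2^{-k}2^{-5sT}\le\mu_k2^{-k}e^{-3sT}.
\]
By \eqref{back}, the terms with $j<k$ contribute at most $\frac13\eta_k\|\zeta\|_\infty$ to $|\zeta(1)|$. By Lemma \ref{steps} and \eqref{back}, the same is true of the other terms when $\eps$ is small. We conclude because $S_p(T)H_{k,\eps}$ is a finite-dimensional space of functions continuous at $1$.
\end{proof}

The second result is the comparison principle. Let $U$ be the solution operator of \eqref{model} at time $T$. Let $f_1,\dots,f_k$ be ordered and vanish on $(p,1)$. Let $f\ge0$ be bounded and vanish on $(-1,p)$. With $\zeta_i=S_p(T)\chi_{I_i}$ and $f_\eps=f\chi_{(p+(k+1)\eps,1)}$, we set
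\begin{gather*}
D=[Uf_1,\dots,Uf_k],\qquad D^+=[Uf_1,\dots,Uf_k,Uf],\\
\Delta=[\zeta_1,\dots,\zeta_k],\qquad\Delta^+=[\zeta_1,\dots,\zeta_{k+1}],\qquad\widetilde\Delta=[\zeta_1,\dots,\zeta_k,S_p(T)f_\eps].
\end{gather*}
For tuples, the order $\le$, the minimum $\wedge$ and the maximum $\vee$ are taken coordinatewise.

\begin{proposition}[Comparison principle]\label{comp}
For every $v\in L^\infty(\omega_T)$, and for increasing tuples of points of $[p,1)$ of the appropriate lengths,
\begin{align}
D(X)\Delta(Y)&\le D(X\wedge Y)\Delta(X\vee Y),\label{ca}\\
D(X)\widetilde\Delta(Y,x)&\le D^+(X,x)\Delta(Y)&&\mbox{if }X\le Y,\label{cb}\\
\big(D^+(X,x)-D(X)S_p(T)f(x)\big)\Delta^+(Y)&\le D^+(Y)\Delta^+(X,x)&&\mbox{if }Y\le(X,x).\label{cc}
\end{align}
\end{proposition}

\begin{proof}
We use the four functions theorem in the form \cite[Theorem 2.1]{KR}. If $F_1,\dots,F_4$ are nonnegative and measurable on $\R^d$, and $F_1(\Gamma)F_2(\Gamma')\le F_3(\Gamma\wedge\Gamma')F_4(\Gamma\vee\Gamma')$ for all $\Gamma,\Gamma'$, then $\int F_1\int F_2\le\int F_3\int F_4$.

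\noindent\textbf{Step 1.} We discretize in time. Let $N$ be a power of $2$ and $h=T/N$. Set
\[
V_l=\chi_\omega\int_{(l-1)h}^{lh}v\,dt,\qquad G=(1+hA)^{-1},\qquad G_p=(1+hA_p)^{-1}.
\]
For bounded $g$, we have $e^{V_N}G\cdots e^{V_1}Gg\to Ug$ and $G_p^Ng\to S_p(T)g$ in $L^2$. This is Chernoff's product formula when $v$ is a dyadic step function of $t$. The general case follows by approximation. Indeed, for uniformly bounded $v,\tilde v$, a telescoping sum bounds the difference of the two products by $C\|g\|_\infty\|v-\tilde v\|_{L^1(0,T;L^2)}$, uniformly in $N$. A subsequence converges a.e., and the limits are continuous on $[p,1)$. It is thus enough to prove the three inequalities in $(p,1)$ for the discrete operators, for which we keep the same notation.

\noindent\textbf{Step 2.} We represent the determinants by paths. Let $\psi=\psi(\cdot,1/h)$. Since $1/a$ is not integrable at $-1$, $\psi$ tends to infinity there. So the quotient by $\psi$ of the solution which is bounded at $-1$ vanishes at $-1$, and its derivative is proportional to $1/(a\psi^2)$. The kernel of $G$ is therefore
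\[
\psi(x)\psi(x')\int_{-1}^1\chi_{\{z<x\}}\chi_{\{z<x'\}}\frac{dz}{h\,a(z)\psi(z)^2}.
\]
The kernel of $G_p$ is given by the same formula, with the integral restricted to $z>p$. For increasing tuples, $\det(\chi_{\{z_i<x_j\}})$ equals $1$ if $z_1<x_1\le z_2<x_2\le\cdots$, and $0$ otherwise.

A \emph{family of $k$ paths} is a point $\Gamma$ with coordinates $x_i^0,z_i^1,x_i^1,\dots,z_i^N,x_i^N\in\Omega$, $1\le i\le k$, such that
\begin{equation}\label{lat}
z_i^l<\min(x_i^{l-1},x_i^l),\qquad\max(x_i^{l-1},x_i^l)\le z_{i+1}^l .
\end{equation}
Its weight is
\[
W(\Gamma)=\prod_{i=1}^kf_i(x_i^0)\prod_{l=1}^N\frac{\psi(x_i^{l-1})\psi(x_i^l)e^{V_l(x_i^l)}}{h\,a(z_i^l)\psi(z_i^l)^2},
\]
and we put $W=0$ where \eqref{lat} fails. By the Cauchy--Binet formula, $D(X)$ is the integral of $W$ over the families with $x^N=X$. Call a path \emph{exterior} if all its coordinates exceed $p$. The $V_l$ vanish along such a path. Hence $\Delta(Y)$ is the integral over $x^N=Y$ of the weight $W^*$ obtained from $W$ by replacing $f_i$ by $\chi_{I_i}$ and requiring all paths to be exterior. The other three determinants have the same representations with $k+1$ paths.

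\noindent\textbf{Step 3.} We prove \eqref{ca} and \eqref{cb}. Suppose that $W(\Gamma)W^*(\Gamma')>0$. Conditions \eqref{lat} are preserved by $\wedge$ and $\vee$, and the paths of $\Gamma\vee\Gamma'$ are exterior. Passing from $(\Gamma,\Gamma')$ to $(\Gamma\wedge\Gamma',\Gamma\vee\Gamma')$ exchanges some pairs of corresponding coordinates. It does not exchange the starting points, since those of $\Gamma$ are at most $p$. Both weights are products of functions of one coordinate, and these functions agree except at the starting points. Consequently
\begin{equation}\label{mod}
W(\Gamma)W^*(\Gamma')=W(\Gamma\wedge\Gamma')W^*(\Gamma\vee\Gamma').
\end{equation}
The four functions theorem, applied with the endpoints fixed, gives \eqref{ca}.

Let $F(\Gamma)$ be the total weight of the single exterior paths, with initial weight $f_\eps$ and endpoint $x$, which can be added to $\Gamma$ as a $(k+1)$-th path. By \eqref{lat}, $F$ is nonincreasing. Thus
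\[
W(\Gamma)\,(W^*F)(\Gamma')\le(WF)(\Gamma\wedge\Gamma')\,W^*(\Gamma\vee\Gamma').
\]
The integral of $W^*F$ over $x^N=Y$ is $\widetilde\Delta(Y,x)$. The integral of $WF$ over $x^N=X$ is at most $D^+(X,x)$. This gives \eqref{cb}.

\noindent\textbf{Step 4.} We prove \eqref{cc}. Write $D^+=D^{\rm ext}+D^{\rm in}$, according to whether the last path is exterior or not. Dropping the constraint between this path and the others gives
\[
D^{\rm ext}(X,x)\le D(X)\,G_p^Nf(x).
\]
For a family counted in $D^{\rm in}$, let $l$ be the first index with $z^l_{k+1}\le p$. Then all the entries of $z^l$ are at most $p$. Fix $l$, and fix the coordinates $x^0,z^1,\dots,x^{l-1},z^l$ of this family. Fix the corresponding coordinates of a family counted in $\Delta^+$, for which all the entries of $z^l$ exceed $p$. The argument of Step 3 applies to the remaining coordinates, with $z^l$ in the role of the starting points. We then integrate the resulting inequality over both sets of fixed coordinates and sum over $l$. For $Y\le(X,x)$ we obtain
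\[
D^{\rm in}(X,x)\Delta^+(Y)\le D^{\rm in}(Y)\Delta^+(X,x).
\]
Since $D^{\rm in}\le D^+$, this proves \eqref{cc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wait}]
Let $k=n+1$ and $\eta=\eta_{k+1}\le Cn^22^{-n}$. We take $n_1$ so large that $\eta<1$. Changing $y^0$ into $-y^0$ if necessary, we may assume that $f=y^0\chi_{(p,1)}\ge0$. There are ordered functions $f_1,\dots,f_k$, vanishing on $(p,1)$, whose span contains $y^0-f$. Take $\eps$ and $x_*\ge(1+p)/2$ from Lemma \ref{range}, applied with $k+1$. By \eqref{local}, we can choose $\eps$ independently of $f$ and so small that
\begin{equation}\label{feps}
S_p(T)(f-f_\eps)\le\eta\|f\|_\infty\quad\mbox{on }[x_*,1].
\end{equation}
From now on $x\in(x_*,1)$.

\noindent\textbf{Step 1.} We transfer Lemma \ref{range} to the controlled equation. Let $X'$ be an increasing $(k-1)$-tuple in $(p,x_*]$. By Lemma \ref{pos}, $\Delta(X',\cdot)$ is a nonzero element of $S_p(T)H_{k+1,\eps}$. By Lemma \ref{range}, its modulus is maximal at some $z\in(p,x_*)$. Let $Y$ be the increasing rearrangement of $(X',z)$. Then $Y\le(X',x)$, $\Delta(Y)>0$ and $\Delta(X',x)\le\eta\Delta(Y)$. So \eqref{ca} gives
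\begin{equation}\label{t1}
0\le D(X',x)\le\eta\max_{z\in[p,x_*]}|D(X',z)|.
\end{equation}
In the same way, \eqref{cc} gives, for increasing $k$-tuples $X$ in $(p,x_*]$,
\begin{equation}\label{t2}
D^+(X,x)\le D(X)S_p(T)f(x)+\eta\max_{z\in[p,x_*]}|D^+(X,z)|.
\end{equation}
Both inequalities extend by continuity to tuples in $[p,x_*]$.

\noindent\textbf{Step 2.} We choose interpolation nodes. Let $X$ maximize $D$, and let $Y$ maximize $\Delta$, among increasing tuples in $[p,x_*]$. By \eqref{ca}, $X\wedge Y$ also maximizes $D$, so we may assume that $X\le Y$. Let $\ell_j$ be the Lagrange basis of $\operatorname{span}(Uf_i)$ at the nodes $X$. Let $\ell_j^*$ be that of $\operatorname{span}(\zeta_1,\dots,\zeta_k)$ at the nodes $Y$. By Cramer's rule, $|\ell_j|\le1$ and $|\ell_j^*|\le1$ on $[p,x_*]$. Then \eqref{t1} and Lemma \ref{range} give
\[
|\ell_j(x)|\le\eta,\qquad|\ell_j^*(x)|\le\eta .
\]

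\noindent\textbf{Step 3.} Let $K=\max_{[p,x_*]}|y_v(T)|$. Since $y_v(T)-Uf\in\operatorname{span}(Uf_i)$, we have
\[
R:=\frac{D^+(X,\cdot)}{D(X)}=y_v(T)-\sum_jy_v(T,X_j)\ell_j .
\]
Thus $|R|\le(k+1)K$ on $[p,x_*]$, and $|R(x)-y_v(T,x)|\le k\eta K$. By \eqref{t2},
\[
R(x)\le S_p(T)f(x)+(k+1)\eta K.
\]
By \eqref{cb} and \eqref{feps},
\[
R(x)\ge\frac{\widetilde\Delta(Y,x)}{\Delta(Y)}=S_p(T)f_\eps(x)-\sum_jS_p(T)f_\eps(Y_j)\,\ell_j^*(x)\ge S_p(T)f(x)-(k+1)\eta\|f\|_\infty .
\]
The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Enlarging $\omega$ only adds controls. We may thus assume that $y^0$ has constant sign on $(-1,b_1)$ and on $(b_2,1)$. The enlargement depends only on the values of $y^0$ outside $\omega$.

Let $L=2n+4$. Consider the problems on $(-1,b_1)$, $\omega$ and $(b_2,1)$, with Dirichlet conditions at $b_1$ and $b_2$. Let $R^-,R^0,R^+$ be the sums of the reciprocals of their eigenvalues of index greater than $L$. If $\nu_1\le\nu_2\le\cdots$ is the union of the three spectra, the min-max principle gives $\nu_i\le\lambda_{i+1}$. Moreover $R^0\le C/L\le C'R^+$. Hence, for $n\ge14$,
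\[
\tau_{7n}\le\tau_{3L+2}\le\sum_{i>3L}\frac1{\nu_i}\le R^-+R^0+R^+\le C\max(R^-,R^+).
\]
By symmetry, it suffices to prove the claim for $T<T_n:=R^+/5$.

Suppose that $y_{v_i}(T)\to\bar y(T)$ in $L^2(\Omega)$, and extend $v_i$ by zero. Then $y_{v_i}(T_n)\to\bar y(T_n)$ locally uniformly in $\Omega$. We apply Theorem \ref{wait} at time $T_n$, let $i\to\infty$, and then let $x\to1$. This yields
\[
|\bar y(T_n,1)-S_p(T_n)y^0(1)|\le Cn^32^{-n}\big(\|y^0\|_{L^\infty(p,1)}+\|\bar y^0\|_\infty\big).
\]
As $n\to\infty$, the left-hand side tends to $|\bar y^0(1)-y^0(1)|>0$ by Lemma \ref{feller}. So the inequality fails for $n\ge n_0$, where $n_0$ has the stated dependence.
\end{proof}

\section{Sufficient conditions on the control time}\label{suf}

We now prove Theorem \ref{main}(2). We begin with a linear problem on $(p,1)$, where $p\in\Omega$ is arbitrary:
\begin{equation}\label{lin}
w_t=(aw_x)_x,\qquad w(t,p)=u(t),\qquad aw_x|_{x=1}=0,\qquad w(0)=w^0 .
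\end{equation}

\begin{proposition}\label{moment}
Let $\rho>\mu_2$ and $\delta>0$, and let $k$ be the number of eigenvalues $\mu_l<\rho$. Set
\[
\mu_l'=\max(\mu_l,\rho),\qquad H=12\sum_l\frac1{\mu_l'},\qquad\kappa=\frac{e^{-\delta\rho/2}}{\delta}\prod_{l\le k}\Big(\frac\rho{\mu_l}\Big)^2 .
\]
There is $C_*=C_*(a,p,\rho,\delta)$ with the following property. For every $w^0\in L^\infty(p,1)$ there is $u\in\mathcal C^\infty(\R)$, supported in $[0,H+\delta]$, such that $w(H+\delta)=0$ and
\begin{equation}\label{cost}
\|u\|_\infty\le\mathcal N(w^0):=C_*\sum_{j<k}|\xi_j(w^0)|+\kappa\sum_{j\ge k}|\xi_j(w^0)|.
\end{equation}
\end{proposition}

\begin{proof}
Let $\hat u(s)=\int e^{-st}u(t)\,dt$. Testing \eqref{lin} with $e_l$ and using \eqref{exp}, we see that $w(H+\delta)=0$ if and only if
\begin{equation}\label{mp}
\hat u(-\mu_l)=-\sum_j\xi_j(w^0)\Pi_j(-\mu_l)\qquad\mbox{for all }l\ge1.
\end{equation}

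\noindent\textbf{Step 1.} We construct a multiplier. With $h_l=4/\mu_l'$, let
\[
\mathcal M(s)=\prod_l\Big(\frac{1-e^{-h_ls}}{h_ls}\Big)^3,\qquad B(s)=e^{-\delta s}\mathcal M(s)\prod_{l>k}\Big(1+\frac s{\mu_l}\Big).
\]
The function $\mathcal M$ is the Laplace transform of a probability measure on $[0,H]$. The inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$ gives, for $s\in i\R$,
\begin{equation}\label{imag}
|\Pi(s)|^2|\mathcal M(s)|\le\prod_{l\le k}\Big(\frac\rho{\mu_l}\Big)^2\prod_l\Big|1+\frac s{\mu_l'}\Big|^{-1}.
\end{equation}
The last product decreases faster than any power of $|s|$. It is at most $(1+|s|^2/\rho^2)^{-1}$, because $k\ge2$.

Let $\Sigma=\{z:|\Im z|\le-\Re z\}$. Since $|\sinh z/z|\ge1$ when $\Re z^2\ge0$, we have $|\mathcal M(z)|\ge e^{H|\Re z|/2}$ in $\Sigma$. For $0<d\le\rho/2$, let $\Lambda_d$ be the positively oriented boundary of $\Sigma-d$. If $z\in\Lambda_d$ and $\mu\ge\rho$, then
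\[
|1+z/\mu|\ge\max\big(2^{-3/2},\,1-|z|/\mu\big)\ge e^{-2|z|/\mu}.
\]
We also have $|z|\le\sqrt2\,|\Re z|$ and $\sum_{l>k}1/\mu_l\le H/12$. Therefore
\begin{equation}\label{low}
|B(z)|\ge e^{\delta|\Re z|},\qquad z\in\Lambda_d .
\end{equation}

\noindent\textbf{Step 2.} For $s\notin\Lambda_d$, we define
\[
E(s)=\chi_{\Sigma-d}(s)+\frac{B(s)}{2\pi i}\int_{\Lambda_d}\frac{dz}{B(z)(s-z)} .
\]
By \eqref{low} and the residue theorem, this does not depend on $d\in(0,\rho/2]$. Hence $E$ is entire, and $E(-\mu_l)=1$ for $l>k$. Choosing $d=\rho/2$ or $d=\rho/4$, according to the position of $s$, gives $|E|\le1+C|B|$ in $\mathbb C$. For $s\in i\R$, the choice $d=\rho/2$ gives
\begin{equation}\label{Eb}
|E(s)|\le\frac{e^{-\delta\rho/2}}{\delta\rho}\,|\Pi(s)\mathcal M(s)|.
\end{equation}

\noindent\textbf{Step 3.} For $j\ge k$, let $\hat u_j=\Pi_jE$. For $j<k$, let $\hat u_j=\Pi_jE+P_jB$, where the polynomial $P_j$ is chosen so that $\hat u_j=\Pi_j$ at $-\mu_1,\dots,-\mu_k$. This is possible because $B$ does not vanish at these points. In both cases $\hat u_j(-\mu_l)=\Pi_j(-\mu_l)$ for all $l$.

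Since $\sum1/\mu_l<\infty$, we have $|\hat u_j(s)|\le C_{j,\eps}\exp\big((H+\delta)\max(-\Re s,0)+\eps|s|\big)$ for every $\eps>0$. On $i\R$ we have $|\Pi_j|\le|\Pi|$, so \eqref{imag} and \eqref{Eb} show that the $\hat u_j$ decrease rapidly there, uniformly in $j$. By the Paley--Wiener theorem, $\hat u_j$ is the Laplace transform of a smooth function $u_j$ supported in $[0,H+\delta]$. For $j\ge k$, Fourier inversion gives
\[
\|u_j\|_\infty\le\frac{\kappa}{2\pi\rho}\int_\R\frac{dx}{1+x^2/\rho^2}\le\kappa .
\]
The real part of $-\sum_j\xi_j(w^0)u_j$ satisfies \eqref{mp} and \eqref{cost}.
\end{proof}

The next lemma rearranges the sign changes inside $\omega$. Approximating a multiplication by a short and strong control is a standard device \cite{Kh}, and it is combined with free diffusion to move zeros in \cite{CFK,FNT}. Here we need the time to be small and the control to be localized.

\begin{lemma}\label{reshape}
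Let $y^0\in\mathcal C(\overline\Omega)$ and $g\in L^\infty(\Omega)$ coincide outside $\omega$, with $Z(g,\omega)<Z(y^0,\omega)$. Then there are $t_i\to0$ and $v_i\in L^\infty(\omega_{t_i})$ such that $\|y_{v_i}(t_i)-g\|_*\to0$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1.} Let $\phi$ be bounded and vanish outside $\omega$. The control $v=\phi/t$ on $(0,t)$ produces the operator $e^{-tA+\phi}$. As $t\to0$, it stays bounded on $L^\infty$, and it converges strongly on $L^2$ to $e^\phi$ by the Trotter--Kato theorem. Any bounded multiplier $q\ge0$ equal to $1$ outside $\omega$ is obtained in this way in the limit.

Let $\omega'\Subset\omega$ be an interval. As $K\to\infty$, the control $v=-K\chi_{\omega\setminus\omega'}$ produces contractions of $L^\infty$ which converge strongly on $L^2$, by monotone convergence of forms. The limit $S^\sharp(t)$ is the direct sum of the Dirichlet semigroups on $(-1,b_1)$, $\omega'$ and $(b_2,1)$, extended by zero. Hence, for two multipliers $q_1,q_2$ as above, $q_2S^\sharp(t)(q_1y^0)$ is a limit for $\|\cdot\|_*$ of states reachable in time at most $2t$.

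\noindent\textbf{Step 2.} Let $N=Z(g,\omega)$, and let $X_1<\dots<X_N$ split $\omega$ into intervals on which $g$ has alternating signs. Say that $g\ge0$ on the last one. Since $Z(y^0,\omega)\ge N+1$, there are disjoint compact intervals $B_1<\dots<B_{N+1}$ in $\omega$, of positive length, with $(-1)^{N+1-i}y^0>0$ on $B_i$. Let $\omega'$ contain these points and intervals, and define on $\omega'$
\[
F=[S^\sharp(t)\chi_{B_1},\dots,S^\sharp(t)\chi_{B_{N+1}}](X_1,\dots,X_N,\cdot)=\sum_i(-1)^{N+1-i}d_i\,S^\sharp(t)\chi_{B_i}.
\]
By Lemma \ref{pos}, the cofactors $d_i$ are positive, $F$ vanishes only at the $X_j$, and $Fg\ge0$. Take $q_1=d_i/|y^0|$ on $B_i$ and $q_1=0$ in the rest of $\omega$. Take $q_2=\min(g/F,K)$ on $\omega'$ and $q_2=0$ in the rest of $\omega$. As $K\to\infty$, $q_2S^\sharp(t)(q_1y^0)$ converges boundedly to $g$ on $\omega'$. It equals $0$ on $\omega\setminus\omega'$ and $S^\sharp(t)y^0$ outside $\omega$. It remains to let $t\to0$ and $\omega'\uparrow\omega$.
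\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Choose $p\in\omega$ with $\bar y^0(p)\ne0$. There are $\beta,T_0>0$ and an open interval $J\Subset\omega$ containing $p$ such that $|\bar y|\ge4\beta$ on $[0,T_0]\times J$. Superscripts $\pm$ will refer to the problems on $(p,1)$ and on $(-1,p)$. Let $K=\|y^0\|_{L^\infty(\Omega\setminus\omega)}+\|\bar y^0\|_\infty$.

\noindent\textbf{Step 1.} We choose the parameters. Let $\theta=\theta_{n-1}$, $\rho=\lambda_{n-1}$ and $\delta=10\theta$. The union $\nu_1\le\nu_2\le\cdots$ of the spectra $(\mu_l^+)$ and $(\mu_l^-)$ satisfies $\nu_i\ge\lambda_{i-1}$. For large $n$, Proposition \ref{moment} therefore applies on both sides, with
\[
k^++k^-\le n-1,\qquad H^\pm\le12\Big(\frac{n-1}\rho+\tau_{n-1}\Big)\le12\theta,
\]
and
\[
\sum_{l\le k^\pm}\log\frac\rho{\mu_l^\pm}\le\log\frac\rho{\nu_1}+\sum_{i=1}^{n-1}\log\frac\rho{\lambda_i}\le C+2\rho\theta .
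\]
Since $\rho\theta\ge n-1$ and $\rho\le Cn^2$, we obtain $\kappa^\pm\le C\theta^{-1}e^{-\rho\theta}\le Cne^{-n}$. We fix $n_0$ so that, for $n\ge n_0$,
\[
2\kappa^\pm K\|\sigma^\pm\|_{L^1}<\beta,\qquad22\theta<T_0 .
\]

\noindent\textbf{Step 2.} We spend the sign changes. Let
\[
w_\eps=(y^0\chi_{\Omega\setminus\omega}-\bar y^0)\chi_{\{|x-p|>\eps\}},
\]
so that $|w_\eps|\le K$. For small $\eps$, Lemma \ref{steps} provides $h^\pm\in H^\pm_{k^\pm,\eps}$, supported in $J$, such that $w=w_\eps+h^++h^-$ satisfies $\xi_j^\pm(w)=0$ for $j<k^\pm$. By the same lemma and \eqref{mom}, we can fix $\eps$ so small that $\sum_j|\xi_j^\pm(w)|\le2K\|\sigma^\pm\|_{L^1}$. Thus $\mathcal N^\pm(w)<\beta$.

The function $g=\bar y^0+w$ equals $y^0$ outside $\omega$. It has constant sign on $(p-\eps,p+\eps)$, it is constant on each of the $k^++k^-$ adjacent steps, and it vanishes in the rest of $\omega$. Hence $Z(g,\omega)\le n-1$, and Lemma \ref{reshape} applies to $g$.

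Let $J'=[p-\eps/2,p+\eps/2]$. The seminorms $\mathcal N^\pm$ are continuous for $\|\cdot\|_*$ by \eqref{mom}, and $w$ vanishes near $J'$. So, for every small $t_2>0$,
\begin{equation}\label{open}
\mathcal N^\pm(S(t_2)w)<\beta,\qquad\max_{[t_2/2,t_2]\times J'}|S(t)w|<\beta .
\end{equation}
Fix such a $t_2$. By Lemma \ref{feller} and interior estimates, these conditions on $w$ are open for $\|\cdot\|_*$. By Lemma \ref{reshape}, there are an arbitrarily small $t_1$ and a control on $(0,t_1)$ such that \eqref{open} also holds for $w^1=y_v(t_1)-\bar y(t_1)\in L^\infty(\Omega)$.

\noindent\textbf{Step 3.} We reach the trajectory exactly. Let $t_3=t_1+t_2$ and $T=t_3+22\theta$, and assume as we may that $T<T_0$. Set $W(t)=S(t-t_1)w^1$ on $[t_1,t_3]$. On $[t_3,T]$, continue $W$ on each side of $p$ by the controlled solution of Proposition \ref{moment}. Then $W(T)=0$, and $W$ is a bounded solution of the free equation outside the segment $[t_3,T]\times\{p\}$. Its boundary values on both sides of this segment are less than $\beta$ in modulus. On each half of $J'$, comparison with the stationary solution $\beta+C|\int_p^xds/a|$ shows that $|W|\le2\beta$ on $[t_3-t_2/2,T]\times J''$, for some open interval $J''\subset J'$ containing $p$.

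Let $\vartheta(t,x)\in[0,1]$ be smooth, equal to $0$ near the segment, and equal to $1$ outside a compact subset of $(t_3-t_2/2,T]\times J''$. The function $y=\bar y+\vartheta W$ satisfies
\[
y_t-(ay_x)_x=\big(\vartheta_t-(a\vartheta_x)_x\big)W-2a\vartheta_xW_x .
\]
The right-hand side is bounded, by interior estimates. It is supported in a subset of $\omega_T$ on which $|y|\ge2\beta$. Dividing it by $y$ there defines a bounded control $v$ on $(t_1,T)\times\omega$, with state $y$. Since $y(t_1)=y_v(t_1)$ and $y(T)=\bar y(T)$, we get $T^*\le t_3+22\theta$. As $t_3$ is arbitrarily small, the proof is complete.
\end{proof}

\section{Consequences for the optimal control problem}\label{cons}

\begin{corollary}\label{law}
Let Assumption \ref{ass} hold and let $y^0,\bar y^0\in\mathcal C(\overline\Omega)$. Assume that $\bar y^0\not\equiv0$ in $\omega$, that $y^0$ has finitely many sign changes in $(-1,b_1)$ and in $(b_2,1)$, and that $y^0\ne\bar y^0$ at both endpoints. Let $n=Z(y^0,\omega)$.
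\begin{enumerate}[(1)]
\item $T^*=0$ if and only if $n=\infty$.
\item If $\sup_{k\ge1}\lambda_{2k}/\lambda_k<\infty$, there are $C$ and $n_0$, independent of the values of $y^0$ in $\omega$, such that
\[
C^{-1}\sum_{k\ge n}\frac1{\lambda_k}\le T^*\le C\sum_{k\ge n}\frac1{\lambda_k}\qquad\mbox{when }n_0\le n<\infty .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first point follows from Theorem \ref{main}, since $\theta_j\to0$ and $\tau_j>0$ for every $j$. For the second, note that $Z(y^0,\Omega)\le2n$ for large $n$, so that $c_0\tau_{14n}\le T^*\le22\theta_{n-1}$. The doubling condition gives $j/\lambda_j\le Cj/\lambda_{4j}\le C\tau_{2j}$. Hence $\tau_j\le\tau_{2j}+j/\lambda_j\le C\tau_{2j}$. It also gives $\log(\lambda_j/\lambda_k)\le C(1+\log(j/k))$ for $k\le j$. Hence $\theta_j\le\tau_j+Cj/\lambda_j\le C\tau_j$.
\end{proof}

\begin{corollary}
Let $\mathcal V(\alpha,m,M)$ be the optimal value of \eqref{opt} for $y^d=\bar y(T)$, and let $n\ge n_0$.
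\begin{enumerate}[(1)]
\item Under the hypotheses of Theorem \ref{main}(1), if $T<c_0\tau_{7n}$, then $\mathcal V$ has a positive lower bound independent of $\alpha>0$ and $m<M$.
\item Under the hypotheses of Theorem \ref{main}(2), if $T>22\,\theta_{n-1}$, there are $M_0$ and $C$ such that $\mathcal V\le C\alpha$ whenever $m\le-M_0$ and $M\ge M_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first point is contained in Theorem \ref{main}(1). For the second, take an exact control $v$, and set $M_0=\|v\|_\infty$ and $C=\frac12\|v\|^2_{L^2(\omega_T)}$.
\end{proof}

\begin{remark}
The integrability condition in Assumption \ref{ass} cannot be removed from Theorem \ref{main}(2). Suppose that it fails at $x=1$. For $p\ge b_2$, the function $z=1-(1+A_p)^{-1}1\ge0$ satisfies $z(p)=1$ and $-az'=\int_x^1z$. It is nonincreasing, and $z(1^-)=0$ because $(1-x)/a$ is not integrable. Comparison with $\sup_{(p,1)}|y^0-y^0(1)|+Ce^tz$, followed by $p\to1$, shows that $y_v(t,1^-)=y^0(1)$ for every $t$ and $v$. Likewise $\bar y(t,1^-)=\bar y^0(1)$. So $T^*=\infty$ as soon as $y^0(1)\ne\bar y^0(1)$, whatever the number of sign changes.
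\end{remark}

\begin{example}
Let the data be as in Corollary \ref{law}. For $a(x)=1-x^2$ we have $\lambda_k=k(k+1)$ and $\tau_n=1/n$, so that $T^*\asymp1/n$.

More generally, suppose that $a\asymp4^{-j}q_j$ on the layers $2^{-j-1}<1-|x|<2^{-j}$, where $q_j$ increases and $\sum1/q_j<\infty$. We apply Dirichlet--Neumann bracketing on the layers with $q_j\le C\lambda$, and Hardy's inequality on the two remaining intervals. This shows that the number of eigenvalues below $\lambda$ lies between
\[
c\sum_{q_j\le c\lambda}(\lambda/q_j)^{1/2}\qquad\mbox{and}\qquad C+C\sum_{q_j\le C\lambda}(\lambda/q_j)^{1/2}.
\]
For $a=(1-x^2)^\gamma$ with $1\le\gamma<2$, we find $\lambda_k\asymp k^2$ and again $T^*\asymp1/n$. For
\[
a(x)=(1-x^2)^2\Big(\log\frac e{1-x^2}\Big)^{\gamma},\qquad1<\gamma<2,
\]
we find $\lambda_k\asymp k^\gamma$, and therefore $T^*\asymp n^{1-\gamma}$.
\end{example}

\end{document}
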